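# THE SIZE OF LEAST FAVOURABLE SUBSETS OF HELLINGER BALLS

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how much of a Hellinger ball is needed to make the observations useless.

On an infinite standard Borel space, with $n$ i.i.d. observations and squared Hellinger loss, the minimax risk on a ball of radius $r$ is known to be $r^2$. For $0\le s<r<1$ we find the least exponential rate at which the $s$-covering numbers of subsets of the ball can grow if their minimax risks tend to $r^2$. The rate is explicit and depends on the centre only through the total mass of its atoms. On an uncountable space we also find the least cardinality of a set with a given minimax risk, within a factor which tends to 1 as this cardinality grows. On such a space we determine all pairs of constants allowed in the Hellinger oracle inequality, in expectation, for finitely many candidates.

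## 1. Introduction

Birgé [4] proved that, on an infinite space, the minimax risk for the squared Hellinger distance on a ball of radius $r$ equals $r^2$, whatever the centre and the number $n$ of observations. A fixed compact subset of the ball, on the other hand, has a minimax risk which tends to zero. How large, then, must a subset be to remain as difficult as the whole ball?

We measure size by the number of balls of radius $s$ needed to cover the subset, where $0\le s<r<1$. Let $q$ be the total mass of the atoms of the centre, and let $\kappa(\tau,\alpha)$ be the Kullback information between Bernoulli laws of parameters $\tau$ and $\alpha$. Put $c=1-r^2$, $\sigma=1-s^2$ and

$$x=qc^2,\qquad \tau=\frac{\sigma^2-x}{1-x},\qquad \alpha=\frac{c^2-x}{\sigma^2-x},\qquad H=(1-x)\,\kappa(\tau\vee\alpha,\alpha).\tag{1}$$

Our main result, Theorem 3, says that $H$ is the least exponential growth rate compatible with a risk tending to $r^2$. For $s=0$, which amounts to counting points,

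$$H=(1-qc^2)\log\frac{1-qc^2}{(1-q)c^2}.$$

Thus the centre, which has no effect on the risk of the ball, does affect the size of its least favourable subsets. Exponentially many points suffice if and only if the centre is not purely atomic.

Two further results hold on any uncountable standard Borel space. First, let $N^*$ be the least cardinality of a set, not confined to a given ball, with minimax risk at least $r^2$. Theorem 1 gives non-asymptotic bounds which imply

$$N^*\sim\frac{(n+1)^{n+1}}{n^n}\,\frac{1-c^2}{c^{2n+2}}\tag{2}$$

whenever $N^*\to\infty$, however $n$ and $r$ vary. Second, consider the inequality

$$\mathbb E_P\,h^2(P,T)\le A\min_{j\le N}h^2(P,P_j)+B\,\frac{\log N}{n}\qquad\text{for all }P,\tag{3}$$

where $h$ is the Hellinger distance and the estimator $T$ need not be one of the $P_j$. Corollary 2 shows that it can be achieved for all $n\ge1$, $N\ge2$ and $P_1,\dots,P_N$ if and only if

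$$B>\tfrac12\qquad\text{and}\qquad A\ge1+2B\log\frac{2B}{2B-1}.\tag{4}$$

Inequalities like (3), without optimal constants, go back to Le Cam [10] and Birgé [3]; see also [1] and [2]. The order $\log N/n$ is unavoidable [11]. The closest result to (2) that we know is the bound $\log N/(n+1)$ of Yang and Barron [14] and Catoni [6] for the Kullback risk on $N$ points, of which [7] gives a recent account. It implies $N^*\ge c^{-2n-2}$, hence the necessity of the rate $H$ when $q=s=0$. For fixed $r$ it falls short of (2) by a factor of order $n$. The best leading constant alone was found for total variation in [5], and is bounded from both sides for Hellinger selection between two laws in [1] and [12]. We know of no earlier determination of (1), (2) or (4).

We now fix the notation. The sample space $\Omega$ is an infinite standard Borel space. For finite positive measures put $\varrho(P,Q)=\int\sqrt{dP\,dQ}$. We regard square roots of measures as vectors of a Hilbert space, with $\langle\sqrt P,\sqrt Q\rangle=\varrho(P,Q)$. For probabilities, $h^2=1-\varrho$, the Kullback information is $K(P,Q)$, and $\mathscr B(Q,r)$ is the closed ball for $h$. An estimator is a measurable function of the $n$ i.i.d. observations with values in the metric space of all probabilities, and

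$$R_n(\mathscr P)=\inf_T\sup_{P\in\mathscr P}\mathbb E_P\,h^2(P,T).$$

Finally, $N_s(\mathscr P)$ is the least number of closed balls of radius $s$, with arbitrary centres, which cover $\mathscr P$. In particular $N_0(\mathscr P)=\operatorname{Card}\mathscr P$.

## 2. Construction of small least favourable sets

We first show that diffuse mass can be hidden, so that it shapes the law of the sample and yet contributes nothing to the affinity with the estimator. Concentrating mass on small unknown sets is the device behind the lower bounds of [4], [5] and [12].

**PROPOSITION 1.** *Let $V=G+S$ be a probability, where $G$ and $S$ are positive measures and $S$ has no atoms. For any estimator $T$ and any continuous non-decreasing function $f$,*

$$\inf_{P\ge G}\mathbb E_P f(\varrho(P,T))\le\mathbb E_V f(\varrho(G,T)),$$

*the infimum being over probabilities.*

Proof. We may assume $S\neq0$. Fix $0<\varepsilon<1$. Choose events $B_1,B_2,\dots$ which are independent and of probability $\varepsilon$ under $S/S(\Omega)$, and put $P_l=G+\varepsilon^{-1}1_{B_l}S$. The functions $1_{B_l}-\varepsilon$ are bounded and orthogonal, so they tend to zero weak* in $L^\infty(S)$.

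Fix a value of $T$ and let $T_S$ be its absolutely continuous part with respect to $S$. Subadditivity of the square root and the Cauchy–Schwarz inequality give

$$\varrho(P_l,T)\le\varrho(G,T)+\sqrt{T_S(B_l)},\qquad T_S(B_l)\to\varepsilon T_S(\Omega)\le\varepsilon.$$

With $Z=f(\varrho(G,T)+\sqrt\varepsilon)$, it follows that $[f(\varrho(P_l,T))-Z]_+$ tends boundedly to zero at every sample point.

The densities $dP_l^n/dV^n$ are bounded by $\varepsilon^{-n}$. They tend to 1 weak* in $L^\infty(V^n)$, as one checks on product functions. Hence

$$\limsup_l\mathbb E_{P_l}f(\varrho(P_l,T))\le\mathbb E_VZ,$$

and we let $\varepsilon\to0$, q.e.d.

Now let $Q=qQ_a+(1-q)\mu$ with $q<1$, where $Q_a$ is a purely atomic probability and $\mu$ is a probability without atoms. The term in $Q_a$ is absent if $q=0$. Fix $0\le s<r<1$ and use the notation (1), so that $0<\alpha<1$. Choose events $A_1,\dots,A_N$ which are independent and of probability $\alpha$ under $\mu$. With $\tau^*=\tau\vee\alpha$, define

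$$\begin{aligned}
G_j&=xQ_a+(1-x)\,\tau\,\mu(\cdot\,|A_j),\\
V_j&=xQ_a+(1-x)\big[\tau^*\mu(\cdot\,|A_j)+(1-\tau^*)\mu(\cdot\,|A_j^c)\big],\\
\nu&=xQ_a+(1-x)\mu .
\end{aligned}$$

The diffuse parts of the $V_j$ have two-valued densities, like the nets of [4], and $K(V_j,\nu)=H$. Put $L_j=dV_j^n/d\nu^n$, and let $\mathscr Q_N$ be the set of probabilities $P$ such that $P\ge G_j$ for some $j\le N$.

**PROPOSITION 2.** *We have $\mathscr Q_N\subset\mathscr B(Q,r)$ and $N_s(\mathscr Q_N)\le N$. For $y>0$ put $\Delta=V_1^n[L_1>y]+y/N$. Then every estimator $T$ satisfies*

$$\inf_{P\in\mathscr Q_N}\mathbb E_P\,\varrho(P,T)\le\sqrt{c^2+(\sigma^2-c^2)\Delta},\tag{5}$$

$$\inf_{P\in\mathscr Q_N}\mathbb E_P\,[\varrho(P,T)-c]_+\le\sqrt\Delta.\tag{6}$$

Proof. From $(1-x)\tau\alpha=c^2-x=c^2(1-q)$ we get

$$G_j(\Omega)=\sigma^2,\qquad\varrho(G_j,Q)=c,\qquad\varrho(G_j,G_k)=c^2\quad(j\ne k).$$

If $P\ge G_j$, then $\varrho(P,Q)\ge c$ and $\varrho(P,G_j/\sigma^2)\ge\sigma$. This proves the first two assertions. The same identities show that the vectors $e_j=\sqrt{G_j}-c\sqrt Q$ are orthogonal to each other and to $\sqrt Q$, with $\|e_j\|^2=\sigma^2-c^2$.

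Let $J$ be uniform on $\{1,\dots,N\}$ and draw the sample from $V_J^n$. The posterior weights are $w_j=L_j/\sum_kL_k$. The marginal density of the sample is $N^{-1}\sum_kL_k$, so truncating the likelihood ratio, as in converses to the coding theorem [13], gives

$$\mathbb E\sum_jw_j^2=\mathbb E\,w_J\le\mathbb P[L_J>y]+y\,\mathbb E\Big(\sum_kL_k\Big)^{-1}\le\Delta.\tag{7}$$

Each $V_j-G_j$ is positive and has no atoms. Averaging Proposition 1 over $j$ yields

$$\inf_{P\in\mathscr Q_N}\mathbb E_Pf(\varrho(P,T))\le\mathbb E\sum_jw_jf(\varrho(G_j,T)).$$

For $f(t)=t$, the last sum is at most

$$\Big\|\sum_jw_j\sqrt{G_j}\Big\|=\Big[c^2+(\sigma^2-c^2)\sum_jw_j^2\Big]^{1/2}.$$

For $f(t)=(t-c)_+$, it is at most $\sum_jw_j|\langle e_j,\sqrt T\rangle|\le(\sum_jw_j^2)^{1/2}$, by the Cauchy–Schwarz and Bessel inequalities. Jensen's inequality and (7) now give (5) and (6), q.e.d.

## 3. Minimax risk for sets of given size

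The upper bounds on the risk rest on three lemmas. The first is a special case of Fan's minimax theorem [8].

**LEMMA 1.** *Let a real function on a product of two convex sets be affine in each variable. Suppose that one of the sets is a compact subset of a Euclidean space and that the function is continuous in the corresponding variable. Then the infimum over one set and the supremum over the other may be interchanged.*

We shall apply it to rules whose values are square roots of measures of mass at most 1. Such a rule gives an estimator once the missing mass is placed at a fixed point, and this decreases no affinity.

The second lemma will serve to count points. Put $\gamma_n=(n+1)^{n+1}/n^n$.

**LEMMA 2.** *Let $n\ge1$ and let $w$ be a probability vector. Let $\varrho_{jk}\in[0,1]$, with $\varrho_{jj}=1$ and $\varrho_{jk}>0$ whenever $w_jw_k>0$. If $t=\sum_{j,k}w_jw_k\varrho_{jk}$, then*

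$$\Sigma:=\sum_{j\ne k,\ \varrho_{jk}>0}\sqrt{w_jw_k}\;\varrho_{jk}^{-n}\ \ge\ \gamma_n\,\frac{1-t}{t^{n+1}}.$$

Proof. We may assume $t<1$, so that $b=\sum w_j^2<1$. Draw a pair $j\ne k$ with probability $w_jw_k/(1-b)$. The mean of $\varrho_{jk}$ is $a=(t-b)/(1-b)$. Since $\sum w_j^3\ge b^2$, the mean of $\sqrt{w_jw_k}$ is at most

$$\sum_{j\neq k}\frac{w_jw_k}{1-b}\,\frac{w_j+w_k}2=\frac{b-\sum w_j^3}{1-b}\le b.$$

Now $\Sigma/(1-b)$ is the mean of $(w_jw_k)^{-1/2}\varrho_{jk}^{-n}$, and $(u,v)\mapsto u^{-1}v^{-n}$ is convex on the positive quadrant. Therefore

$$\Sigma\ge\frac{1-b}{b\,a^n}=\frac{1-t}{(t-a)a^n},$$

where we used $1-t=(1-b)(1-a)$ and $t-a=b(1-a)$. The maximum of $(t-a)a^n$ over $0\le a\le t$ is $t^{n+1}/\gamma_n$, q.e.d.

The third lemma will serve to count balls. For $0\le t\le1$ and $\lambda\ge0$, let $\beta(t,\lambda)$ be the least $\beta\in[0,t]$ such that $\kappa(t,\beta)\le\lambda$. Put

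$$\Phi(\sigma,\lambda)=\sigma\sqrt{\beta(\sigma^2,\lambda)},\qquad0\le\sigma\le1.$$

For $0<\beta\le t$, the function $\kappa(t,\beta)$ increases with $t$, and it decreases strictly from $+\infty$ to 0 as $\beta$ goes from 0 to $t$. Hence $\Phi$ is continuous, non-decreasing in $\sigma$ and non-increasing in $\lambda$.

**LEMMA 3.** *$\Phi(\sigma,\lambda)$ is the minimum of $\sum_ku_k\sqrt{m_k}$ over all probability vectors $p,m$, of any finite length, and all vectors $u$ such that*

$$0\le u_k\le\sqrt{p_k},\qquad\|u\|\ge\sigma,\qquad K(p,m)\le\lambda.$$

*Moreover, $\Phi$ is jointly convex.*

Proof. With $\beta=\beta(\sigma^2,\lambda)$, the value $\Phi(\sigma,\lambda)$ is attained by $p=(\sigma^2,1-\sigma^2)$, $m=(\beta,1-\beta)$ and $u=(\sigma,0)$.

Conversely, take an admissible triple. We may assume $t=\|u\|^2>0$. Restrict all sums to indices with $p_k>0$, put $z_k=m_k/p_k>0$, and define $a$ by

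$$t\log(a/t)=\sum u_k^2\log z_k.$$

The inequality between arithmetic and geometric means gives

$$\sum u_k\sqrt{m_k}\ge\sum u_k^2\sqrt{z_k}\ge\sqrt{ta},\qquad\sum u_k^2z_k\ge a.$$

Consequently $\sum(p_k-u_k^2)z_k\le1-a$, and by Jensen's inequality

$$-\sum(p_k-u_k^2)\log z_k\ge(1-t)\log\frac{1-t}{1-a},$$

both sides being zero if $t=1$. Thus $\lambda\ge-\sum p_k\log z_k\ge\kappa(t,a)$. It follows that $a\ge\beta(t,\lambda)$, so that $\sqrt{ta}\ge\Phi(\sqrt t,\lambda)\ge\Phi(\sigma,\lambda)$.

For convexity, join two minimizing triples into

$$(\theta p,(1-\theta)p'),\qquad(\theta m,(1-\theta)m'),\qquad(\sqrt\theta\,u,\sqrt{1-\theta}\,u').$$

This averages $K(p,m)$, $\sum u_k\sqrt{m_k}$ and $\|u\|^2$ with weights $\theta$ and $1-\theta$. The new norm is therefore at least $\theta\sigma+(1-\theta)\sigma'$, q.e.d.

We begin with finite sets.

**THEOREM 1.** *Let $n\ge1$, $0<r<1$, $c=1-r^2$ and*

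$$z=(n+1)(c^{-2}-1),\qquad M=\Big(1+\frac{z+1}n\Big)^n.$$

(i) *If $R_n(\mathscr P)\ge r^2$, then*

$$\operatorname{Card}\mathscr P\ge1+zM=1+\gamma_n\frac{1-c^2}{c^{2n+2}}.$$

(ii) *If $Q$ has no atoms, there is a set $\mathscr P$ with $R_n(\mathscr P)\ge r^2$ and $\operatorname{Card}\mathscr P<1+(z+1)M$, all of whose elements satisfy $h^2(P,Q)\le r^2+1/(2n)$.*

Proof. (i) Let $\mathscr P=\{P_1,\dots,P_N\}$ and $\varrho_{jk}=\varrho(P_j,P_k)$. Given a prior $\pi$, let $w$ be the posterior and put $t=\|\sum w_j\sqrt{P_j}\|^2$. Consider the rules whose values are non-negative combinations of the $\sqrt{P_j}$ of norm at most 1. The largest mean affinity achieved by such a rule is $\mathbb E\sqrt t$. Lemma 1 therefore gives

$$\inf_\pi\mathbb E\sqrt t\le1-R_n(\mathscr P)\le c.\tag{8}$$

By Bayes' formula,

$$\mathbb E\sqrt{w_jw_k}=\sqrt{\pi_j\pi_k}\;\varrho_{jk}^n.$$

In particular $w_jw_k=0$ almost surely when $\varrho_{jk}=0$, so Lemma 2 applies almost surely. Moreover,

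$$\mathbb E\,\Sigma\le\sum_{j\ne k}\sqrt{\pi_j\pi_k}\le N-1.$$

The function $\psi(v)=v^{-2n-2}-v^{-2n}$ is convex and decreasing on $(0,1]$. Hence, for every prior,

$$N-1\ge\gamma_n\mathbb E\,\psi(\sqrt t)\ge\gamma_n\psi(\mathbb E\sqrt t),$$

and (8) yields $N-1\ge\gamma_n\psi(c)$.

(ii) Apply Proposition 2 with $q=s=0$ and with the radius $r'$ defined by $1-r'^2=c\sqrt{n/(n+1)}$. Then $r'^2\le r^2+1/(2n)$ and $\alpha=n/(n+1+z)$. Since $L_1\le\alpha^{-n}=M$, inequality (5) with $y=M$ gives

$$[1-R_n(\mathscr Q_N)]^2\le\alpha+(1-\alpha)M/N.$$

We have $(1-\alpha)/(c^2-\alpha)=z+1$, so the right side is at most $c^2$ for $N=\lceil(z+1)M\rceil$, q.e.d.

Since $M\le e^{z+1}$, the least cardinality $N^*$ can tend to infinity only if $z$ does. The two bounds are then equivalent, which proves (2).

We turn to sets covered by finitely many balls. The use of the chain rule below comes from [14] and [6]. Here it is applied only to the index of the nearest centre, and Lemma 3 accounts for the unknown position of the law around that centre.

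**THEOREM 2.** *Let $P_1,\dots,P_N$ be probabilities and put $\lambda=\log N/(n+1)$. Let $\ell$ be a non-decreasing affine function with $\ell\le\Phi(\cdot,\lambda)$ on $[0,1]$. For every $\varepsilon>0$ there is an estimator $T$ such that*

$$\mathbb E_P\,\varrho(P,T)\ge\ell\big(\max_j\varrho(P,P_j)\big)-\varepsilon\qquad\text{for all }P.\tag{9}$$

*Consequently, whenever $0\le s<1$ and $N_s(\mathscr P)<\infty$,*

$$R_n(\mathscr P)\le1-\Phi\Big(1-s^2,\ \frac{\log N_s(\mathscr P)}{n+1}\Big).\tag{10}$$

Proof. Put $\mu=N^{-1}\sum P_j$ and $\sigma(P)=\max_j\varrho(P,P_j)$. Moving each $\sqrt{P_j}$ by at most $\delta$ in norm changes $\sigma(P)$ by at most $\delta$, for every $P$. We may therefore assume that the $P_j$ have densities with respect to $\mu$ which are constant on the cells $C_k$ of a finite partition of $\Omega$, with $\mu(C_k)>0$.

Let $\mu_k=\mu(\cdot\,|C_k)$. To an arbitrary $P$ attach the vectors

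$$p_k=P(C_k),\qquad u_k=\varrho(P,\mu_k)\le\sqrt{p_k}.$$

A vector $v\ge0$ with $\|v\|\le1$ represents the measure $\sum v_k^2\mu_k$, whose affinity with $P$ is $\langle u,v\rangle$. Each $P_j$ is represented by a unit vector $v^{(j)}$.

Let $Y_i$ be the cell containing the $i$-th observation. The rules $v(Y_1,\dots,Y_n)$ form a compact convex subset of a Euclidean space. By Lemma 1, it suffices to find, for each finitely supported prior on $P$, a rule with $\mathbb E\langle u,v\rangle\ge\mathbb E\,\ell(\sigma(P))$.

Fix such a prior, and let $J=J(P)$ be an index at which $\sigma(P)$ is attained. Introduce one additional observation. The chain rule for mutual information gives

$$\sum_{i=0}^nI(J;Y_{i+1}\,|\,Y_1,\dots,Y_i)=I(J;Y_1,\dots,Y_{n+1})\le\log N.$$

Choose $i\le n$ whose term is at most $\lambda$, and put

$$m=\mathbb E[p\,|\,Y_1,\dots,Y_i],\qquad(\bar p,\bar u)=\mathbb E[(p,u)\,|\,J,Y_1,\dots,Y_i].$$

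The chosen term equals $\mathbb EK(\bar p,m)$. Also $\bar u_k\le\sqrt{\bar p_k}$ by concavity, and

$$\mathbb E\|\bar u\|\ge\mathbb E\langle\bar u,v^{(J)}\rangle=\mathbb E\,\sigma(P).$$

For the rule $v_k=\sqrt{m_k}$, the two parts of Lemma 3 give

$$\mathbb E\langle u,v\rangle=\mathbb E\langle\bar u,v\rangle\ge\mathbb E\,\Phi\big(\|\bar u\|,K(\bar p,m)\big)\ge\Phi(\mathbb E\,\sigma(P),\lambda)\ge\mathbb E\,\ell(\sigma(P)).$$

This proves (9). The function $\Phi(\cdot,\lambda)$ is continuous, convex and non-decreasing, so it is the supremum of its non-decreasing affine minorants. This gives (10), q.e.d.

We can now answer the question of the introduction.

**THEOREM 3.** *Let $0\le s<r<1$, let $Q$ be a probability whose atoms have total mass $q$, and define $H$ by* (1), *so that $H=+\infty$ exactly when $q=1$.*

(i) *If $\mathscr P_n\subset\mathscr B(Q,r)$ and $R_n(\mathscr P_n)\to r^2$, then*

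$$\liminf_n\ n^{-1}\log N_s(\mathscr P_n)\ge H.$$

(ii) *If $q<1$, there are sets $\mathscr P_n\subset\mathscr B(Q,r)$ with $n^{-1}\log N_s(\mathscr P_n)\to H$ and $R_n(\mathscr P_n)\to r^2$. They even satisfy, for every $\eta>0$,*

$$\inf_T\sup_{P\in\mathscr P_n}P^n[h(P,T)\ge r-\eta]\to1.\tag{11}$$

Proof. (i) Suppose that $\log N_s(\mathscr P_n)\le n\lambda$ along a subsequence, with $0\le\lambda<H$. For a finite set $F$ of atoms of $Q$, possibly empty, put $x'=c^2Q(F)$. Define $\tau'$ and $\alpha'$ by (1) with $x'$ in place of $x$. We can choose $F$ with $x'$ so close to $x$ that $\alpha'<\tau'$ and $\lambda<(1-x')\kappa(\tau',\alpha')$. Then

$$\varphi:=\Phi\Big(\sqrt{\tau'},\frac\lambda{1-x'}\Big)>\sqrt{\tau'\alpha'},\qquad\text{that is,}\qquad x'+(1-x')\varphi^2>c^2.\tag{12}$$

Let $a(P)\in\mathbb R^F$ be the square root of the restriction of $P$ to $F$, and let $\hat a$ be the same vector for the empirical measure. The binomial variance gives $\mathbb E_P\|\hat a-a(P)\|^2\le\operatorname{Card}F/n$.

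For each of the finitely many values $a$ of $\hat a$, let $\mathscr P_n(a)$ consist of those $P\in\mathscr P_n$ with $\|a(P)-a\|\le n^{-1/4}$ and $P^n[\hat a=a]>0$. When this set is non-empty, put

$$b_n(a)=\sup_T\inf_{P\in\mathscr P_n(a)}\mathbb E_P[\varrho(P,T)\,|\,\hat a=a].$$

Let $a_n$ minimize $b_n$. Choosing the estimator separately for each value of $\hat a$, we obtain

$$1-R_n(\mathscr P_n)\ge(1-n^{-1/2}\operatorname{Card}F)\,b_n(a_n).$$

Pass to a further subsequence along which $a_n\to a$. To reach a contradiction, it is enough to show that $\liminf b_n(a_n)>c$. All terms $o(1)$ below are uniform over $P\in\mathscr P_n(a_n)$.

Suppose first that $e=a-c\,a(Q)\ne0$. The vector $v=\sqrt Q+e$ is the square root of a non-zero positive measure. Since $P\in\mathscr B(Q,r)$,

$$\langle\sqrt P,v\rangle\ge c+\langle a,e\rangle-o(1)=c+c\langle\sqrt Q,e\rangle+\|e\|^2-o(1).$$

On the other hand,

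$$c\|v\|\le\frac c2(1+\|v\|^2)=c+c\langle\sqrt Q,e\rangle+\frac c2\|e\|^2.$$

The constant estimator $\sqrt T=v/\|v\|$ thus gives $\liminf b_n(a_n)\ge c+\|e\|^2/(2\|v\|)>c$.

Suppose now that $a=c\,a(Q)$. Then $\|a\|^2=x'$ and $P(F)=x'+o(1)$. Given $\hat a=a_n$, the observations outside $F$ form an i.i.d. sample of size $n(1-x'+o(1))$ from $P'=P(\cdot\,|F^c)$. Let the $P_j$ be the centres of a minimal $s$-covering of $\mathscr P_n$. Define $P_j'$ in the same way, taking any probability on $F^c$ if $P_j(F^c)=0$. If $\varrho(P,P_j)\ge\sigma$, the Cauchy–Schwarz inequality gives

$$\sigma^2\le P(F)+P(F^c)\,\varrho^2(P',P_j'),$$

so that $\varrho^2(P',P'_j)\ge\tau'-o(1)$. Theorem 2 on $F^c$, together with the continuity of $\Phi$, provides an estimator $T'$ carried by $F^c$ whose conditional mean affinity with $P'$ is at least $\varphi-o(1)$. Define

$$\sqrt T=\frac{a+\varphi\sqrt{1-x'}\,\sqrt{T'}}{\sqrt{x'+(1-x')\varphi^2}}.$$

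Its conditional mean affinity with $P$ is at least $\sqrt{x'+(1-x')\varphi^2}-o(1)$. By (12), we again have $\liminf b_n(a_n)>c$.

(ii) In Proposition 2 take $y=\exp(nH+n^{2/3})$, $N=\lceil ny\rceil$ and $\mathscr P_n=\mathscr Q_N$. Under $V_1^n$, the variable $\log L_1$ is a sum of $n$ bounded i.i.d. variables of mean $H$. Hence $\Delta\to0$ by Chebyshev's inequality. Markov's inequality and (6) give (11), so $R_n(\mathscr P_n)\to r^2$. Finally $n^{-1}\log N_s(\mathscr P_n)\le H+o(1)$ by construction, and (i) gives the reverse inequality, q.e.d.

**COROLLARY 1.** *Let $\Omega$ be uncountable, and let $R(n,N,s)$ be the supremum of $R_n(\mathscr P)$ over all sets with $N_s(\mathscr P)\le N$.*

(a) *For fixed $n\ge1$ and $N\to\infty$, we have $1-R(n,N,0)\sim(\gamma_n/N)^{1/(2n+2)}$.*

(b) *If $N\to\infty$ and $(\log N)^2/n\to0$, then*

$$2n\,R(n,N,0)=\log N-\log\log N-1+o(1).$$

(c) *For fixed $\lambda>0$ and $0\le s<1$, we have $R(n,e^{n\lambda},s)\to1-\Phi(1-s^2,\lambda)$.*

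Proof. For (a), both bounds of Theorem 1 are equivalent to $\gamma_nc^{-2n-2}$ as $c\to0$.

For (b), take $z=\log N-\log\log N-1\pm\varepsilon$ in that theorem. Both bounds are then equivalent to $Ne^{\pm\varepsilon}$, while $2nr^2=z+o(1)$.

In (c), the upper bound is (10). For the lower bound, apply Theorem 3(ii) with $q=0$ and $c=\Phi(1-s^2,\lambda')$, where $0<\lambda'<\lambda$. Then $H=\lambda'$, and we let $\lambda'$ increase to $\lambda$, q.e.d.

**COROLLARY 2.** *Let $\Omega$ be uncountable and let $A,B\ge0$. An estimator satisfying* (3) *exists for all $n\ge1$, $N\ge2$ and $P_1,\dots,P_N$ if and only if* (4) *holds.*

Proof. Assume (4) and put $z=2B/(2B-1)$. The function $D(a,b)=a\log(a/b)-a+b$ satisfies

$$D(a,b)\ge(\sqrt a-\sqrt b)^2,\qquad D(a,b)\ge\frac b{2B}-a\log z.$$

The first inequality follows from $\log t\le t-1$ at $t=\sqrt{b/a}$, and the second is $D(a,b/z)\ge0$. Since $\kappa(\tau,\alpha)=D(\tau,\alpha)+D(1-\tau,1-\alpha)$ and $B>1/2$, we get for all $\tau,\alpha\in[0,1]$

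$$\begin{aligned}
B\kappa(\tau,\alpha)&\ge\tfrac12(\sqrt\tau-\sqrt\alpha)^2+\tfrac12(1-\alpha)-B(1-\tau)\log z\\
&\ge1-\sqrt{\tau\alpha}-\tfrac12A(1-\tau).
\end{aligned}$$

As $1-\tau\le2(1-\sqrt\tau)$, this implies

$$1-\sqrt{\tau\alpha}\le A(1-\sqrt\tau)+B\kappa(\tau,\alpha).\tag{13}$$

Theorem 2 therefore applies with $\ell(\sigma)=1-A(1-\sigma)-B\lambda$. Taking $\varepsilon=B\log N/[n(n+1)]$ gives (3).

Conversely, suppose that (3) can always be achieved. For $0<\alpha<\tau<1$, take the sets of Theorem 3(ii) with $q=0$, $\sigma=\sqrt\tau$ and $c=\sqrt{\tau\alpha}$. Applying (3) to the centres of their $s$-coverings and letting $n\to\infty$ yields (13). Put $\tau=1-\varepsilon$ and $\alpha=1-z\varepsilon$, where $z>1$, and let $\varepsilon\to0$. We find

$$1+z\le A+2B(z-1-\log z)\qquad\text{for all }z>1.$$

Letting $z\to\infty$ excludes $B\le1/2$. The choice $z=2B/(2B-1)$ then gives the bound on $A$, q.e.d.

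For instance, with $B=1$ the best leading constant is $1+2\log2<2.39$. On the boundary of (4), writing $b=1-1/(2B)$, we have $A-1=\log(1/b)/(1-b)$ and $2B=1/(1-b)$. The same two coefficients occur, for a different problem, in the loss bound of Freund and Schapire [9] for on-line allocation.
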